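# Irrelevant Alternatives in Multi-Armed Bandits: The Price of Ordered Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit allocation rule is pointwise monotone and independent of irrelevant alternatives (IIA) if a higher bid can win rounds for the bidder but has no other effect on the allocation. Babaioff, Sharma and Slivkins asked whether such a rule can have low regret. We answer the question, and express the two requirements as one ordered transport constraint. For $k\ge3$ agents and $T$ rounds of stationary clicks, a deterministic rule attains regret $O(\sqrt{kT\log k})$. For adversarial clicks, square-root regret is impossible: every such rule, even a randomized one, has regret $\widetilde\Omega(k^{3/7}T^{4/7})$. For rules that ignore zero bidders, which include all bandit algorithms run on bid-weighted clicks, the minimax regret at corruption level $C$ is $\widetilde\Theta(\sqrt{kT}+(kCT)^{1/3})$. Their adversarial rate is therefore $\widetilde\Theta(k^{1/3}T^{2/3})$. The lower bounds involve no payments and tolerate small violations of the constraint.

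**Keywords:** Multi-armed bandits, ordered transport, monotone allocation, independence of irrelevant alternatives, minimax regret.

## 1. Introduction

A learning algorithm that distributes advertisements or tasks also decides how its participants affect one another. An advertiser who raises her bid should take impressions from her competitors. It is harder to justify her bid moving an impression from one competitor to another. Full-information learning avoids this effect for free: in exponential weights, raising one score lowers every other probability.

Bandit feedback makes the matter less clear. An agent who wins a round prevents the learner from observing anyone else in that round. Her bid therefore changes the evidence on which her competitors are later compared. Babaioff, Sharma and Slivkins (2014, footnote 5 of the arXiv version) left open whether a low-regret rule can be both pointwise monotone and IIA.

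We extend our lower bounds to small violations through the ordered transport viewpoint of Luo and Yang (2026). They measure the direction in which probability mass moves separately from the distance it travels, and they quantify the mass that must move in a forbidden direction. Our argument rests on one consequence of monotonicity and IIA, which can be stated in these terms.

> *If mass may move only toward the agent who raised her bid, then the learner cannot rely on evidence that a temporarily successful agent could have hidden.*

**The result at a glance.** Let $C\in[0,T]$ bound the total deviation of the click probabilities from stationarity. Among monotone IIA rules that ignore zero bidders,

$$
\boxed{\ \text{minimax regret}=\widetilde\Theta\big(\sqrt{kT}+(kCT)^{1/3}\big).\ }
$$

Tildes hide powers of $\log T$. For $C\le k^{2/7}T^{5/7}$, the formula holds without the condition on zero bidders. Unconstrained algorithms have regret $\widetilde\Theta(\sqrt{kT})$ for every $C$.

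**Guiding example.** Two rivals have nearly equal click rates, and a third agent bids too little to compete. Suppose instead that she bids high, leads during one interval, and then fades. Low regret forces the learner to select her during the interval and to drop her afterwards. Once she is dropped, IIA forces the same choice between the rivals as in the original run. So even in the original run, that choice can use little of the evidence from the interval. We apply this observation at every time scale.

**How to read the paper.** Table 1 lists the three parts of the argument. Sections 4 and 5 are independent until they are combined in Theorem 13.

| Part | Object | Result |
|---|---|---|
| Section 3 | An order on allocations | Monotonicity and IIA form one coupling constraint |
| Section 4 | Scores in nested intervals | Upper bounds for every $C$ |
| Section 5 | Blackouts at many scales | Lower bounds that tolerate small violations |

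*Table 1: Map of the argument.*

**Contribution.** First, we answer the question affirmatively in its original stochastic model, with a deterministic and scale-free rule. Second, and mainly, we show that the answer is negative for adversarial clicks if low regret means square-root regret. Third, we give matching bounds between the two regimes. One case is not determined: for rules that use the clicks of zero bidders, our bounds separate when $C>k^{2/7}T^{5/7}$. Their adversarial exponent lies between $4/7$ and $2/3$.

## 2. Background and Positioning

Babaioff et al. (2014) and Devanur and Kakade (2009) proved $T^{2/3}$ lower bounds for deterministic truthful bandit mechanisms. Those bounds come from the need to compute payments. Babaioff, Kleinberg and Slivkins (2015) removed that obstacle by randomization and gave a monotone rule, NewCB, for stochastic clicks. Slivkins (2011) posed the design of monotone rules as a problem in its own right. A recent preprint (arXiv:2612.32604) obtains optimal adversarial regret under ex-post monotonicity. Our lower bounds show that its guarantee cannot be extended to pointwise monotone IIA rules.

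Several ingredients are borrowed. Ordered couplings go back to Strassen (1965), and our violation functional is a special case of that of Luo and Yang (2026). The distributional form of IIA used here is an analogue of the regularity axiom of Block and Marschak (1960). Mishra and Quadir (2014) relate IIA to score maximization in one-shot auctions.

Designated rounds and nested confidence intervals come from NewCB. Our stationary rule is a modest modification of it, in which every round becomes a score maximization. The corruption budget follows Lykouris, Mirrokni and Paes Leme (2018). The lower bound uses the change of measure of Auer et al. (2002). It is related in spirit to bounds for limited recall (Schneider and Vodrahalli, 2024) and to the multiscale bound for switching costs (Dekel et al., 2014), although our learner faces neither restriction.

| Work | Constraint | Clicks | Dependence on $T$, up to logarithms |
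|---|---|---|---|
| Babaioff et al. (2014) | Deterministic truthfulness | Stochastic | $T^{2/3}$ |
| Babaioff et al. (2015) | Ex-post monotonicity | Stochastic | $T^{1/2}$ |
| arXiv:2612.32604 | Ex-post monotonicity | Adversarial | $T^{1/2}$ |
| This paper | Monotonicity and IIA | Stochastic | $T^{1/2}$ |
| This paper | Monotonicity and IIA | Adversarial | At least $T^{4/7}$; exactly $T^{2/3}$ if zero bidders are ignored |

*Table 2: Boundary with the closest results.*

**Assumption 1 (Standing model).** There are $k$ agents and $T$ rounds, with $3\le k\le T$. The bids are $b\in[0,1]^k$ and the click table is $\rho\in\{0,1\}^{k\times T}$. A *rule* sees $b$ and draws an independent random seed. In round $t$ it selects $I_t\in[k]$ using its past observations, and then observes only $\rho_{I_t,t}$. We write $p_t(b,\rho)$ for the law of $I_t$.

An *environment* $\mu\in[0,1]^{k\times T}$ generates independent clicks with means $\mu_{j,t}$. It belongs to $\mathcal E_C$ if some $\bar\mu\in[0,1]^k$ satisfies $\sum_t\max_j|\mu_{j,t}-\bar\mu_j|\le C$. The regret of a rule is

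$$
R_C=\sup_{b,\ \mu\in\mathcal E_C}\ \max_j\ \mathbb E\sum_{t=1}^T\big(b_j\mu_{j,t}-b_{I_t}\mu_{I_t,t}\big).
$$

The rule may know $k$, $T$ and $C$.

Thus $C=0$ is the stochastic model, and $C=T$ includes every fixed click table. The classical lower bound for stationary Bernoulli rewards (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.3) gives, for every rule,

$$
R_C\ge R_0\ge\sqrt{kT}/20. \tag{1}
$$

Logarithms are natural, and $c$ denotes a positive absolute constant that may change between lines.

## 3. Ordered Transport of Allocations

**Definition 2 (Allocation order and violation).** For an agent $i$, order $[k]$ by declaring $x\preceq_i y$ if $y\in\{x,i\}$. For laws $p,p'$ on $[k]$, let

$$
V_i(p,p')=\min_{\pi\in\Pi(p,p')}\pi\{(x,y):x\not\preceq_i y\},
$$

where $\Pi(p,p')$ is the set of couplings.

This is the minimal violation value of Luo and Yang for the discrete metric. It vanishes exactly when $p$ can be turned into $p'$ by moving mass only to $i$.

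**Definition 3 (Leakage and admissibility).** The *leakage* of a rule is

$$
\zeta=\sup V_i\big(p_t(b,\rho),p_t(b',\rho)\big),
$$

where the supremum is over $i,t,\rho,b$ and all $b'$ obtained from $b$ by raising $b_i$.

- The rule is *admissible* if $\zeta=0$.
- It is *seedwise admissible* if every value of the seed gives an admissible deterministic rule.
- It *ignores zero bidders* if $p_t(b,\rho)$ does not depend on row $i$ of $\rho$ whenever $b_i=0$ and $b\ne0$.

Every bandit algorithm run on the rewards $b_j\rho_{j,t}$ ignores zero bidders. So does every rule that never selects a zero bidder when some bid is positive.

**Proposition 4 (Reduction to the classical notions).** *A deterministic rule is admissible if and only if it is pointwise monotone and IIA. A seedwise admissible rule is admissible.*

*Proof.* For a deterministic rule, admissibility says that $I_t(b')\in\{I_t(b),i\}$. When $I_t(b)=i$, this is pointwise monotonicity: $i$ keeps her round. When $I_t(b)\ne i$, it is IIA: the round cannot pass between two other agents. For the second claim, couple the two runs by using the same seed. ∎

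Our upper bounds are seedwise admissible. Our lower bounds require only small leakage.

**Proposition 5 (From direction to distance).** *We have $V_i(p,p')=\sum_{j\ne i}(p'(j)-p(j))_+$. Consequently, for every $j\ne i$,*

$$
p'(j)-V_i(p,p')\ \le\ p(j)\ \le\ p'(j)+p'(i)+V_i(p,p'). \tag{2}
$$

An admissible change may be large. But if little mass ends at $i$, the two laws must be close. This is how the lower bound connects runs that have seen different evidence.

*Proof.* In any coupling, mass at least $(p'(j)-p(j))_+$ arrives at $j$ from other points. For $j\ne i$, all of that mass violates the order. A coupling that leaves $\min\{p(j),p'(j)\}$ at every $j$ attains these bounds simultaneously. This gives the formula and the left inequality. For the right inequality,

$$
p(j)-p'(j)\le\sum_l(p(l)-p'(l))_+=\sum_l(p'(l)-p(l))_+\le p'(i)+V_i(p,p').\qquad∎
$$

## 4. Nested Score Rules

A rule is admissible if it maximizes scores that each depend monotonically on one agent's bid. Such scores may involve clicks that the actual run never observes. Nested intervals make those clicks unnecessary.

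**Definition 6 (Nested score rule).** The seed fixes designations $D_t\in\{0,1,\dots,k\}$. Each agent has numbers $L_{j,t}\le w_{j,t}\le U_{j,t}$ with the following properties.

1. They depend only on the seed, on $b_j$, and on the entries $\rho_{j,s}$ with $s<t$ and $D_s=j$. The score $w_{j,t}$ is nondecreasing in $b_j$, and does not depend on the clicks when $b_j=0$.
2. $[L_{j,t+1},U_{j,t+1}]\subseteq[L_{j,t},U_{j,t}]$.
3. If $D_t=j\ne0$, then $w_{j,t}=U_{j,t}$ and $w_{l,t}=L_{l,t}$ for all $l\ne j$.

The rule selects the agent with the largest score, breaking ties toward the smaller index.

**Theorem 7 (Implementability).** *A nested score rule can be run with bandit feedback. It is seedwise admissible and ignores zero bidders.*

The scores are defined from all designated entries, whether observed or not. The point is that the maximizer can always be found from the observed ones.

*Proof.* Call $j$ *retired* after the first round $s$ with $D_s=j$ and $I_s\ne j$. Put $l=I_s$. By property 3, $L_{l,s}\ge U_{j,s}$, with $l<j$ in case of equality. By property 2, every $t\ge s$ satisfies

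$$
w_{l,t}\ge L_{l,s}\ge U_{j,s}\ge w_{j,t}.
$$

So $j$ is never selected again, and it suffices to maximize over agents who have not retired. Each such agent won all her earlier designated rounds, so her score is observable.

Raising $b_i$ can only raise the score of $i$ and leaves all other scores unchanged. The winner therefore stays the same or becomes $i$. The last claim follows from property 1. ∎

Write $\operatorname{proj}_J$ for nearest-point projection onto a closed interval $J$. The projection of $x$ onto $[L,U]$ is the median of $L,x,U$, so it is nondecreasing in all three. If an interval $J'$ meets $J$, then $\operatorname{proj}_J(J')=J\cap J'$.

**Theorem 8 (Stationary clicks).** *There is a deterministic, scale-free, pointwise monotone IIA rule with $R_0=O(\sqrt{kT\log k})$. On stationary instances where every suboptimal value $b_j\bar\mu_j$ is at least $\Delta$ below the best, its regret is $O(k\log T/\Delta)$.*

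Scale-free means that multiplying all bids by a positive constant does not change the allocation. The theorem answers the question of Babaioff et al. (2014) for both of the regret criteria they consider.

*Proof.* Designate the agents cyclically. Let $\bar X_{j,n}$ be the average of the first $n$ designated entries of row $j$. Set $\xi_n=\sqrt{4\log(T/n)/n}$ and

$$
J_{j,0}=[0,1],\qquad J_{j,n}=\operatorname{proj}_{J_{j,n-1}}\big([\bar X_{j,n}-\xi_n,\ \bar X_{j,n}+\xi_n]\big).
$$

In round $t$, put $n=\lfloor(t-1)/k\rfloor$ and $[L_{j,t},U_{j,t}]=b_jJ_{j,n}$. Property 3 determines the scores. This is a deterministic, scale-free nested score rule.

Let $Y=\max_{j,n}(|\bar X_{j,n}-\bar\mu_j|-\xi_n)_+$. By Appendix A.1, $\mathbb P(Y\ge y)\le30k/(Ty^2)$. Induction on $n$ shows that the left endpoint of $J_{j,n}$ is at most $\bar\mu_j+Y$ and the right endpoint is at least $\bar\mu_j-Y$. For $n\ge1$ its length is at most $2\xi_n$. Every score is then within $2\xi_n+Y$ of $b_j\bar\mu_j$, so the winner's gap $g_t$ is at most $4\xi_n+2Y$.

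Integrating the tail gives $\mathbb EY\le2\sqrt{30k/T}$. Writing $\log(T/n)=\log k+\log(T/(kn))$ and comparing with an integral gives $\sum_{n\le T/k}\xi_n=O(\sqrt{(T/k)\log k})$. Hence

$$
R_0\le k+4k\sum_{1\le n\le T/k}\xi_n+2T\,\mathbb EY=O(\sqrt{kT\log k}).
$$

If all positive gaps are at least $\Delta$, then for $n\ge1$,

$$
g_t\le8\xi_n\mathbf 1\{8\xi_n\ge\Delta\}+4Y\mathbf 1\{4Y\ge\Delta\}.
$$

The first term vanishes for $n>256\log T/\Delta^2$, so its sum over rounds is $O(k\log T/\Delta)$. The tail bound gives $\mathbb E[Y\mathbf 1\{Y\ge y\}]\le60k/(Ty)$, so the second term contributes $O(k/\Delta)$. ∎

**Theorem 9 (Corrupted clicks).** *For every $C\in[0,T]$, some nested score rule satisfies*

$$
R_C=O\big((kCT)^{1/3}\log T+\sqrt{kT}\log^2T\big).
$$

The intervals now only remove clearly inferior agents, while exponential weights compares the rest. At $C=T$, the rate is that of the exploration-separated rule in Babaioff et al. (2014, Theorem 6.2), up to logarithms.

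*Proof.* Put

$$
\gamma=\min\{1,(kT/C^2)^{1/3}\},\quad \sigma=\sqrt{kT/\gamma},\quad \Lambda=\log(4kT^2),\quad B=C+1+3\sigma\Lambda,
$$

with $\gamma=1$ if $C=0$. Since $\gamma\ge k/T$, we have $k/\gamma\le\sigma$.

Independently in each round, let $D_t=0$ with probability $1-\gamma$, and otherwise let $D_t$ be uniform on $[k]$. Draw independent standard Gumbel variables $Z_j$, and define

$$
\hat r_{j,t}=\frac k\gamma\,b_j\rho_{j,t}\mathbf 1\{D_t=j\},\qquad
y_{j,t}=\frac1t\Big(\sigma Z_j+\sum_{s<t}\hat r_{j,s}\Big).
$$

Starting from $J_{j,0}=\mathbb R$, set

$$
[L_{j,t},U_{j,t}]=J_{j,t}=\operatorname{proj}_{J_{j,t-1}}\big([y_{j,t}-2B/t,\ y_{j,t}+2B/t]\big).
$$

When $D_t=0$, let $w_{j,t}=\operatorname{proj}_{J_{j,t}}(y_{j,t})$. By induction, all endpoints and scores are nondecreasing in $b_j$. So this is a nested score rule.

By Appendix A.2, with probability at least $1-1/T$,

$$
|y_{j,t}-b_j\bar\mu_j|\le B/t\qquad\text{for all }j,t. \tag{3}
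$$

On this event, $|y_{j,t}-y_{j,s}|\le2B/s$ whenever $s\le t$. Induction on $s$ gives $y_{j,t}\in J_{j,s}$, and each $J_{j,t}$ is the intersection of the intervals used so far. Two facts follow. When $D_t=0$, the rule selects $\tilde I_t=\arg\max_jy_{j,t}$. In every round, each score is within $3B/t$ of $b_j\bar\mu_j$.

Fix a comparator $j^*$. Put $g_t(j)=b_{j^*}\mu_{j^*,t}-b_j\mu_{j,t}$ and $d_t=\max_j|\mu_{j,t}-\bar\mu_j|$. On the event (3),

$$
g_t(I_t)\le\mathbf 1\{D_t=0\}\,g_t(\tilde I_t)+\mathbf 1\{D_t\ne0\}\,(6B/t+2d_t).
$$

Off the event, the inequality holds after adding $2$. The variable $D_t$ is independent of $\tilde I_t$, and Appendix A.3 gives $\mathbb E\sum_tg_t(\tilde I_t)\le\sigma(1+\log k)$. Therefore

$$
R_C\le2+\sigma(1+\log k)+\gamma\big(6B(1+\log T)+2C\big).
$$

To conclude, use $\gamma C\le(kCT)^{1/3}$, $\gamma\sigma\le\sqrt{kT}$ and $\sigma=\max\{\sqrt{kT},(kCT)^{1/3}\}$. ∎

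## 5. Blackouts and the Leakage Floor

Fix $C>0$ and a rule with leakage $\zeta$ and regret $R=R_C$. We use the following standard estimate, proved in Appendix B. Fix the bids, and suppose that at every entry where $\mu$ and $\mu'$ differ, $\mu_{j,t}=1/2$ and $|\mu'_{j,t}-1/2|\le a\le1/4$. Let $N$ count the observations of such entries. Then every event $A$ determined by the run satisfies

$$
|\mathbb P_\mu(A)-\mathbb P_{\mu'}(A)|\le a\sqrt{2\,\mathbb E_\mu N}. \tag{4}
$$

Call the first $K=\lceil k/2\rceil\ge2$ agents *rivals*. The remaining agents, at least $k/3$ of them, are *outsiders*. Fix parameters

$$
0<\varepsilon\le h\le\min\{1/4,\ C/T\}.
$$

All means below lie within $h$ of $1/2$, so all environments below belong to $\mathcal E_C$.

Let $b$ be the bid vector in which rivals bid $1$ and outsiders bid $\beta$. We treat two cases together:

$$
(\beta,\tau)=
\begin{cases}
(0,\ 0)&\text{for a rule that ignores zero bidders},\\
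(1/2,\ 5h\sqrt{R/k})&\text{for an arbitrary rule}.
\end{cases}
$$

For a rival $j$, let $\mu^{j,s}$ equal $1/2$ everywhere, except that row $j$ equals $1/2+\varepsilon$ from round $s$ onward. Let $P^{j,s}$ be the law of the run under $(b,\mu^{j,s})$, and define

$$
x(s,t)=\frac1K\sum_{j=1}^KP^{j,s}(I_t=j).
$$

This is the probability of selecting the better rival in round $t$ when her advantage began in round $s$.

**Lemma 10 (Blackout).** *Let $1\le s\le s'\le T$, $W\subseteq\{s',\dots,T\}$ and $0<\delta\le1$. Then*

$$
\sum_{t\in W}\big(x(s,t)-x(s',t)\big)\le|W|\left(2\varepsilon\sqrt{\frac{R}{h\delta k}}+2\zeta+2\tau\right)+\frac Rh+\delta(s'-s).
$$

Under the bids $b$, the rule may observe a rival in every round of $[s,s')$. The lemma says that its later decisions benefit from only about $R/(h\delta)$ of those observations.

*Proof.* Take an outsider $i$, a rival $j$ and $v\in\{s,s'\}$. Form $\tilde\mu^{i,j,v}$ from $\mu^{j,v}$ by replacing row $i$ with

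$$
\tfrac12\ \text{ for }t<s,\qquad
\tfrac12+h\delta\ \text{ for }s\le t<s',\qquad
\tfrac12-h\ \text{ for }t\ge s'.
$$

Let $b^i$ be $b$ with the bid of $i$ raised to $1$. Write $\tilde P^{i,j,v}$ for the law of the run under $(b,\tilde\mu^{i,j,v})$, and $Q^{i,j,v}$ for the law under $(b^i,\tilde\mu^{i,j,v})$.

*Step 1: the new row has little effect at the low bid.* For each $j,v,t$, we claim that

$$
\operatorname{avg}_i\big|P^{j,v}(I_t=j)-\tilde P^{i,j,v}(I_t=j)\big|\le\tau. \tag{5}
$$

In the case $\beta=0$, every term vanishes because the rule ignores zero bidders. In the other case, $j$ is a best agent in every round under $P^{j,v}$, and selecting an outsider loses at least $1/4$. Outsiders are therefore selected at most $4R$ times in expectation. The average per outsider is at most $12R/k$. By (4) and Jensen's inequality, the left side of (5) is at most $h\sqrt{24R/k}\le\tau$.

*Step 2: ordered transport connects the two bids.* Apply (2) to the bids $b,b^i$ on each click table, and average over the table. This gives

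$$
\begin{aligned}
\tilde P^{i,j,s}(I_t=j)&\le Q^{i,j,s}(I_t=j)+Q^{i,j,s}(I_t=i)+\zeta,\\
\tilde P^{i,j,s'}(I_t=j)&\ge Q^{i,j,s'}(I_t=j)-\zeta.
\end{aligned}\tag{6}
$$

*Step 3: the outsider is dropped after $s'$.* Consider the regret against $j$ under $Q^{i,j,s}$. A round before $s$ contributes at least $0$. A round in $[s,s')$ contributes at least $-h\delta$. A later round contributes at least $h\mathbf 1\{I_t=i\}$. The expected total is at most $R$, so

$$
\sum_{t\ge s'}Q^{i,j,s}(I_t=i)\le R/h+\delta(s'-s). \tag{7}
$$

*Step 4: the outsider hides the interval.* Let $\nu^i$ equal $1/2$ everywhere, except that row $i$ equals $1/2+h\delta$ on $[s,s')$. Under $(b^i,\nu^i)$, agent $i$ is best in every round, and selecting a rival during $[s,s')$ loses $h\delta$. Let $n_j$ be the expected number of selections of rival $j$ in that interval. Then $\sum_jn_j\le R/(h\delta)$.

For every $j$, the environment $\tilde\mu^{i,j,s'}$ agrees with $\nu^i$ before round $s'$. So $n_j$ is also the corresponding expectation under $Q^{i,j,s'}$. Moreover, $\tilde\mu^{i,j,s'}$ and $\tilde\mu^{i,j,s}$ differ only in row $j$ on $[s,s')$. By (4), Jensen's inequality and $K\ge k/2$,

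$$
\operatorname{avg}_j\big|Q^{i,j,s}(I_t=j)-Q^{i,j,s'}(I_t=j)\big|\le2\varepsilon\sqrt{\frac{R}{h\delta k}}. \tag{8}
$$

Subtract the second line of (6) from the first, average over $i$ and $j$, and sum over $t\in W$. Applying (5) twice, together with (7) and (8), proves the lemma. ∎

**Proposition 11 (Blackouts at $m$ scales).** *Let $m\ge1$ be an integer and $0<h\le\min\{1/4,C/T\}$. If $\zeta,\tau\le1/(64m)$, then*

$$
\frac{R}{\sqrt{kT}}\ \ge\ \frac cm\Big(h\sqrt{T/k}\Big)^{\frac{m}{3m+2}}.
$$

A long blackout gives the outsider a large lead, so the rule can afford to keep selecting her for a long time. We therefore split the past into intervals of geometrically growing maximal length and hide them one at a time.

*Proof.* Put $r=R/T$. We show that, with $c_1=2\cdot1792^2$,

$$
\frac kT\le c_1m^3r^2\Big(\frac rh\Big)^{\frac m{m+1}}. \tag{9}
$$

Solving (9) for $r$ gives the proposition, because $(m^3)^{(m+1)/(3m+2)}\le2m$.

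If $16r>h$, then (9) follows from (1), which says that $k/T\le400r^2$. So assume $16r\le h$, and set

$$
\varepsilon=16r,\quad M=\frac Rh,\quad q=\Big\lceil(T/M)^{\frac1{m+1}}\Big\rceil,\quad \delta=\frac1{32mq},\quad u_\ell=\lceil32qM\rceil\,q^\ell .
$$

Here $M\le T/16$, so $2\le q\le2(T/M)^{1/(m+1)}$. By (1), $M\ge4R\ge1/2$, so $u_0\le64qM$. Also $u_m\ge Mq^{m+1}\ge T$.

For $0\le\ell\le m$, divide the rounds into consecutive blocks of length $u_\ell$, allowing a shorter final block. These partitions are nested. Let $s_\ell(t)$ be the first round of the level-$\ell$ block containing $t$. Since $s_m(t)=1$,

$$
x(1,t)=x(s_0(t),t)+\sum_{\ell=1}^m\Big(x(s_\ell(t),t)-x(s_{\ell-1}(t),t)\Big). \tag{10}
$$

We bound the average over $t$ of each part.

*The left side.* Under $P^{j,1}$, every selection other than $j$ loses at least $\varepsilon$. Hence

$$
\operatorname{avg}_t\,x(1,t)\ge1-\frac{R}{\varepsilon T}=\frac{15}{16}.
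$$

*The finest level.* The law of $I_t$ depends only on entries before round $t$. Compare with the environment in which all means are $1/2$. There, the average over rivals of the probability of selection is at most $1/K$. The rivals together are selected at most $u_0$ times in $[s_0(t),t)$. By (4) and Jensen's inequality,

$$
x(s_0(t),t)\le\frac12+2\varepsilon\sqrt{u_0/k}.
$$

*Level $\ell\ge1$.* If $u_{\ell-1}\ge T$, the $\ell$th difference vanishes. Otherwise there are at most $2T/u_{\ell-1}$ blocks at level $\ell-1$. On each such block $W$, the values $s=s_\ell(t)$ and $s'=s_{\ell-1}(t)$ are constant, and $s'-s\le qu_{\ell-1}$. By Lemma 10, the average of the $\ell$th difference is at most

$$
2\varepsilon\sqrt{\frac M{\delta k}}+2(\zeta+\tau)+\frac{2M}{u_{\ell-1}}+2\delta q.
$$

Summed over $\ell$, each of the last three terms contributes at most $1/16$. For the middle one, $\sum_\ell2M/u_{\ell-1}\le4M/u_0\le1/(8q)$.

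Substituting these bounds into (10) gives

$$
\frac14\le2\varepsilon\sqrt{\frac{64qM}k}+2\varepsilon m\sqrt{\frac{32mqM}k}\le28\,\varepsilon\,m^{3/2}\sqrt{\frac{qM}k}.
$$

Thus $k\le1792^2m^3r^2qM$. Finally $qM/T\le2(M/T)^{m/(m+1)}$ and $M/T=r/h$, which proves (9). ∎

**Theorem 12 (Regret against leakage).** *Let $C\in(0,T]$, let $m\ge1$ be an integer, and consider a rule with $\zeta\le1/(64m)$.*

*(a) If the rule ignores zero bidders, then*

$$
R_C\ge\frac cm\sqrt{kT}\,\Big(\frac C{\sqrt{kT}}\Big)^{\frac m{3m+2}}.
$$

*(b) For an arbitrary rule,*

$$
R_C\ge\frac c{m^{8/7}}\sqrt{kT}\,\min\left\{\Big(\frac C{\sqrt{kT}}\Big)^{\frac m{3m+2}},\ \Big(\frac Tk\Big)^{\frac m{14m+8}}\right\}.
$$

Read in reverse, the theorem is a floor on leakage. Sufficiently small regret forces a violation whose size does not decay with the horizon.

*Proof.* For (a), apply Proposition 11 with $h=C/(4T)$ and $\tau=0$.

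For (b), take

$$
h=\min\left\{\frac C{4T},\ \frac{\sqrt{k/R}}{320m}\right\},
$$

so that $\tau\le1/(64m)$. If the first term is the minimum, we obtain the bound in (a). Otherwise, put $\lambda=R/\sqrt{kT}$ and $\alpha=m/(3m+2)\le1/3$. Then $h\sqrt{T/k}=(T/k)^{1/4}\lambda^{-1/2}/(320m)$, and Proposition 11 gives

$$
\lambda^{1+\alpha/2}\ge c\,m^{-1-\alpha}(T/k)^{\alpha/4}.
$$

Now use $(1+\alpha)/(1+\alpha/2)\le8/7$ and $\alpha/(4+2\alpha)=m/(14m+8)$. ∎

**Theorem 13 (Minimax regret under monotonicity and IIA).** *Let $3\le k\le T$ and $0\le C\le T$.*

*(a) Among admissible rules that ignore zero bidders, the minimax value of $R_C$ is $\widetilde\Theta(\sqrt{kT}+(kCT)^{1/3})$.*

*(b) Among all admissible rules, the same formula holds for $C\le k^{2/7}T^{5/7}$. For larger $C$, every admissible rule has $R_C\ge c\,k^{3/7}T^{4/7}/\log^{8/7}T$.*

*Both statements also hold for seedwise admissible rules.*

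The constraint therefore costs at most logarithmic factors until the corruption reaches $\sqrt{kT}$. Beyond that point its cost grows polynomially.

*Proof.* Theorems 7 and 9 give the upper bounds. For the lower bounds, use (1) and Theorem 12 with $m=\lceil\log T\rceil$. The exponents $m/(3m+2)$ and $m/(14m+8)$ fall short of $1/3$ and $1/14$ by at most $1/m$. Their bases are at most $T$, so replacing the exponents by these limits costs only a constant factor. Finally,

$$
\sqrt{kT}\,(C/\sqrt{kT})^{1/3}=(kCT)^{1/3},\qquad \sqrt{kT}\,(T/k)^{1/14}=k^{3/7}T^{4/7},
$$

and these two quantities agree at $C=k^{2/7}T^{5/7}$. ∎

## 6. Consequences for Bandit Learning

**Spoiler effects in ordinary algorithms.** Fix $k\ge3$ and $a>0$, and take any bandit algorithm with adversarial regret $O(T^{2/3-a})$. Choose $m$ with $1/(9m+6)<a$. At $C=T$, the exponent in Theorem 12(a) is $2/3-1/(9m+6)$, so the leakage exceeds $1/(64m)$ for all large $T$. Hence there is a reward table on which improving one arm raises the probabilities of some other arms, in some round, by a constant in total. Exponential weights with full information never does this.

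**Monotonicity does not extend to IIA.** For fixed $k\ge3$, apply Theorem 12(b) with $m=1$ and $C=T$. Every rule with adversarial regret $o(T^{6/11})$ has leakage greater than $1/64$ for all large $T$. This includes every ex-post monotone rule with square-root regret, however it uses the bids.

**Truthful implementation.** The transformation of Babaioff et al. (2015), in the form stated by Babaioff et al. (2013, Theorem 2.2), turns an ex-post monotone rule into a mechanism that is truthful in expectation for each click table. It multiplies each bid by an independent factor in $[0,1]$ that equals $1$ with probability $1-\theta$. Such rescaling preserves seedwise admissibility. With $\theta=1/(kT)$, it adds at most $1$ to the regret. The regret bounds of Theorems 8 and 9 therefore hold for truthful mechanisms with IIA allocations.

## 7. Conclusion

Pointwise monotonicity and IIA together require that a higher bid move allocation mass only toward the bidder. With stationary clicks, this is compatible with near-optimal learning, because an agent can be discarded permanently. With adversarial clicks, agents must be able to return. The constraint then prevents the learner from relying on observations that a third party could have displaced, and square-root regret becomes impossible. For rules that ignore zero bidders, the rate is now determined at every corruption level, up to logarithms. It remains open whether monitoring zero bidders can lower the adversarial exponent from $2/3$ toward $4/7$.

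## Appendix A. Proof Details for the Upper Bounds

**A.1 A maximal inequality.** Lattimore and Szepesvári (2020, Lemma 9.3) prove the following. If $\bar X_n$ is the average of the first $n$ terms of an independent, centered, 1-subgaussian sequence, then for $\theta\in(0,1)$ and $y>0$,

$$
\mathbb P\left(\exists n\ge1:\ \bar X_n+\sqrt{\tfrac4n\log^+\tfrac1{n\theta}}+y\le0\right)\le\frac{15\theta}{y^2}.
$$

Apply this with $\theta=1/T$ to both signs of each of the $k$ centered click sequences. A union bound gives $\mathbb P(Y\ge y)\le30k/(Ty^2)$.

**A.2 Proof of (3).** For fixed $j$, the variables $\hat r_{j,s}$ are independent, lie in $[0,\sigma]$, and have means $b_j\mu_{j,s}$. Their variances sum to at most $kT/\gamma=\sigma^2$. Since $\Lambda\ge1$, Bernstein's inequality gives

$$
\mathbb P\left(\Big|\sum_{s<t}(\hat r_{j,s}-b_j\mu_{j,s})\Big|>2\sigma\Lambda\right)\le2\exp\left(-\frac{4\Lambda^2}{2+4\Lambda/3}\right)\le2e^{-\Lambda}.
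$$

Also $\mathbb P(|Z_j|>\Lambda)\le2e^{-\Lambda}$. The union of these events over $j$ and $t$ has probability at most $4kTe^{-\Lambda}=1/T$. Outside it, (3) follows from $|\sum_{s<t}b_j\mu_{j,s}-tb_j\bar\mu_j|\le C+1$.

**A.3 Exponential weights.** Given the estimates $\hat r$, the Gumbel-max identity shows that $\tilde I_t$ has law $\phi_t(j)\propto\exp(\sum_{s<t}\hat r_{j,s}/\sigma)$. Since $0\le\hat r_{j,t}/\sigma\le1$, we may apply $e^z\le1+z+z^2$ to each increment of the log-partition function. Summing gives

$$
\sum_t\hat r_{j^*,t}-\sum_{t,j}\phi_t(j)\hat r_{j,t}\le\sigma\log k+\frac1\sigma\sum_{t,j}\phi_t(j)\hat r_{j,t}^2 .
$$

The estimates of round $t$ are independent of $\phi_t$, and $\mathbb E\hat r_{j,t}^2\le k/\gamma$. Taking expectations gives $\mathbb E\sum_tg_t(\tilde I_t)\le\sigma\log k+\sigma$.

## Appendix B. Proof Details for the Change of Measure

For $|z|\le1/4$, the relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2+z)$ is $-\frac12\log(1-4z^2)\le4z^2$. Consider the joint law of the seed and the observations. The seed has the same law in both environments, and $I_t$ is the same function of the seed and the past. By the chain rule, only observations of differing entries contribute to the relative entropy, which is therefore at most $4a^2\mathbb E_\mu N$. Pinsker's inequality gives (4).
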